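# A Short Proof of the Validity of the Signed Greedy Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

S. Fujishige showed that, when a nonempty bounded polyhedron is described by a *greedy system of linear inequalities*, its lexicographic maximum for any signed ordering of the coordinates is found by a *signed greedy procedure*. His proof iterates an extension lemma derived from the Farkas Lemma. This note gives a direct proof that needs neither lemma. We add to an arbitrary inequality of the system a large multiple of the inequalities made tight by the procedure, and apply the definition of a greedy system once. The same device works inside a box. It thereby gives short proofs, free of Fourier-Motzkin elimination, of two theorems of K. Murota and A. Tamura on integral subgradients of integer-valued integrally convex functions.

**Keywords:** Greedy system, lexicographic maximum, integrally convex function, integral subgradient

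## 1. Introduction

Fujishige [6] introduced greedy systems of linear inequalities as a common framework for the greedy algorithm of Edmonds [2], its signed version for bisubmodular polyhedra (see [5]), and the bounded case of an integrality theorem of Murota and Tamura [7]. His main theorem [6, Theorem 3.2] says that, for such a system, one obtains a lexicographic maximum by fixing the variables one at a time. At each step one consults only the inequalities that involve no later variable and agree with the prescribed signs.

The proof in [6] first establishes, by the Farkas Lemma, that a partial vector extends to a feasible one if it satisfies all inequalities supported on its coordinates [6, Lemma 3.1]. This is then applied to each initial segment of the ordering. The lemma requires inequalities of every sign pattern to hold, whereas the procedure enforces only those of the prescribed signs, and the passage between the two is left to the reader. For subdifferentials of integrally convex functions, Murota and Tamura [7, 8] also work with coordinate projections, which they determine by Fourier-Motzkin elimination (see also the survey [9]).

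Our proof does not consider projections and examines only the final output. Adding tight inequalities to an inequality leaves its slack unchanged, and a large multiple of those supplied by the procedure gives the sum the prescribed signs. The definition of a greedy system then shows that the slack is nonnegative. The idea comes from the standard proof that the base polyhedron of an orthant lies in a bisubmodular polyhedron [5, Section 3.5(b)], where a signed set is combined with the tight orthant. Our observation is that a multiple of a sum of tight inequalities can take the place of the orthant.

Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 treats integrality, including the theorems of Murota and Tamura. Some remarks close the note in Section 5. The proof of the main theorem relies only on Sections 2.1 and 2.2.

## 2. Definitions and Preliminaries

### 2.1. Signed orderings

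Let $V$ be a set of $n\ge 1$ elements. A *signed linear ordering* $(L,\sigma)$ consists of an ordering $L=(v_1,\dots,v_n)$ of $V$ and a map $\sigma:V\to\{+1,-1\}$. We fix an arbitrary one and write every $x\in\mathbb{R}^V$ in the *signed coordinates*

$$x_i=\sigma(v_i)\,x(v_i)\qquad(i=1,\dots,n).\tag{2.1}$$

The usual inner product is then $\langle z,x\rangle=\sum_i z_ix_i$. Inequalities between vectors, the unit vectors $e^i$, and the positive part $z^+$, given by $z^+_i=\max\{z_i,0\}$, all refer to these coordinates.

We write $q\sqsubseteq w$ if $q_iw_i>0$ whenever $q_i\neq0$. This is inclusion of signed supports, and it does not depend on $(L,\sigma)$.

### 2.2. Polyhedra and lexicographic maxima

For a finite set $Q\subset\mathbb{R}^V$ and a function $b:Q\to\mathbb{R}$, let $P$ be the set of solutions $x$ of

$$\langle z,x\rangle\le b(z)\qquad(\forall z\in Q).\tag{2.2}$$

A point $x\in P$ is the *lexicographic maximum* of $P$ with respect to $(L,\sigma)$ if every other $y\in P$ has $y_i<x_i$ at the first index $i$ where the two differ. It is an extreme point, since for $d\neq\mathbf0$ one of $x\pm d$ is lexicographically larger than $x$.

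To know that the procedure below is defined, we need a familiar fact, also invoked in [6].

(S) *If $P$ is nonempty and bounded, then every $w\in\mathbb{R}^V$ is a nonnegative combination of $Q$.*

For completeness we recall a classical variational argument (cf. [1, Section 2.2]). As $P$ contains no halfline, $\max_{z\in Q}\langle z,d\rangle$ is positive on the unit sphere, and so is at least $c\|d\|$ for some $c>0$ and all $d$. Hence $\sum_{z\in Q}\exp\langle z,d\rangle-\langle w,d\rangle$ tends to $+\infty$ with $\|d\|$. At a minimizer $d$ its gradient vanishes, which gives $w=\sum_{z\in Q}(\exp\langle z,d\rangle)\,z$.

### 2.3. Integral convexity

For $w\in\mathbb{R}^V$ put $N(w)=\{q\in\mathbb{Z}^V\mid \|q-w\|_\infty<1\}$. Let $f:\mathbb{Z}^V\to\mathbb{R}\cup\{+\infty\}$ have nonempty domain $\mathrm{dom}(f)=\{z\mid f(z)<+\infty\}$. It is *integrally convex* (Favati and Tardella [4]) if every convex combination $w=\sum_z\lambda_zz$ of points of $\mathrm{dom}(f)$ can be rewritten as a convex combination $w=\sum_q\mu_qq$ of points of $N(w)\cap\mathrm{dom}(f)$ with $\sum_q\mu_qf(q)\le\sum_z\lambda_zf(z)$. In other words, the local convex extension of $f$ equals its convex envelope.

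The *subdifferential* of $f$ at $a\in\mathrm{dom}(f)$ is

$$\partial f(a)=\{x\in\mathbb{R}^V\mid \forall z\in\mathbb{Z}^V:\ \langle z-a,x\rangle\le f(z)-f(a)\}.$$

## 3. Greedy Systems and the Signed Greedy Procedure

The following condition on (2.2) is due to Fujishige [6].

(A\*) *For every combination $w=\sum_{z\in Q}\lambda_zz$ with all $\lambda_z\ge0$ there are coefficients $\mu_q\ge0$, indexed by the $q\in Q$ with $q\sqsubseteq w$, such that*

$$\sum_z\lambda_zz=\sum_q\mu_qq,\qquad \sum_z\lambda_zb(z)\ \ge\ \sum_q\mu_qb(q).\tag{3.1}$$

A *greedy system* in the sense of [6] is a system satisfying (A\*) for which $P$ is nonempty and bounded and $b(z)=\max_{x\in P}\langle z,x\rangle$ for all $z\in Q$. We shall not need this last requirement.

Sort the nonzero nonnegative vectors of $Q$ by their last nonzero coordinate:

$$Q_i=\{q\in Q\mid q\ge\mathbf0,\ q_i>0,\ q_{i+1}=\dots=q_n=0\}\qquad(i=1,\dots,n).$$

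In signed coordinates the two cases of the procedure of [6], one for each sign, merge into one.

**Algorithm** Signed_Greedy_Procedure

**Input:** A signed linear ordering $(L,\sigma)$.

**Step 1:** For $i=1,\dots,n$, give $x_i$ the largest value allowed by the inequalities of $Q_i$:

$$x_i=\min_{q\in Q_i}\ \frac{1}{q_i}\Big(b(q)-\sum_{k<i}q_kx_k\Big).\tag{3.2}$$

**Step 2:** Output $x$.

**Theorem 3.1** (Fujishige [6, Theorem 3.2]): *Suppose that (2.2) satisfies* (A\*) *and that $P$ is nonempty and bounded. Then the procedure is well defined, and it outputs the lexicographic maximum of $P$ with respect to $(L,\sigma)$. In particular, the output is an extreme point of $P$.*

(Proof) By (S) and (A\*), $e^i$ is a nonnegative combination of vectors $q\in Q$ with $q\sqsubseteq e^i$. So $Q_i\neq\emptyset$, and (3.2) defines a vector $x$. Let $g^i\in Q_i$ attain the minimum in (3.2), and let $s(z)=b(z)-\langle z,x\rangle$ be the slack of $z\in Q$. By construction $s(g^i)=0$ for all $i$, and $s(q)\ge0$ for all nonnegative $q\in Q$. (For $q=\mathbf0$ this holds because $P\neq\emptyset$.)

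Take any $z\in Q$. All coordinates of $g^1+\dots+g^n$ are positive, and hence so are those of $w=z+M(g^1+\dots+g^n)$ for large $M>0$. Apply (A\*) to this combination. Every $q\sqsubseteq w$ is nonnegative, so (3.1) gives

$$s(z)\;=\;s(z)+M\sum_{i=1}^n s(g^i)\;\ge\;\sum_q\mu_q\,s(q)\;\ge\;0.\tag{3.3}$$

Thus $x\in P$. If $y\in P$ agrees with $x$ in the first $i-1$ coordinates, then $g^i_i\,(y_i-x_i)=\langle g^i,y\rangle-b(g^i)\le0$, so $y_i\le x_i$. Hence $x$ is the lexicographic maximum. □

## 4. Signed-set Functions and Integrality

We identify signed subsets of $V$ with vectors in $\{0,\pm1\}^V$.

**Corollary 4.1:** *Under the assumptions of Theorem 3.1, if $Q\subseteq\{0,\pm1\}^V$ and $b$ is integer-valued, then the output is an integral extreme point of $P$.*

(Proof) The data in (3.2) are integers and every denominator is $1$. □

This contains [6, Theorem 4.1]. There a nonempty bounded $P$ is defined by an integer-valued signed-set function, and $Q$ retains the inequalities that are tight at some point of $P$, the others being redundant.

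We next adapt the proof of Theorem 3.1 to a box $[\alpha,\beta]=\{y\mid\alpha\le y\le\beta\}$. Here $P$ is not assumed to be bounded or nonempty.

**Theorem 4.2:** *Suppose that (2.2) satisfies* (A\*). *Let $B=[\alpha,\beta]$ be a nonempty bounded box in which each inequality of (2.2), taken by itself, has a solution. Then $P\cap B\neq\emptyset$. If, moreover, $Q\subseteq\{0,\pm1\}^V$ and $b,\alpha,\beta$ are integral, then the lexicographic maximum of $P\cap B$ is integral.*

(Proof) Translation by $-\beta$ replaces $b(z)$ by $b(z)-\langle z,\beta\rangle$ and preserves the hypotheses, so assume $\beta=\mathbf0$. Put

$$R=\{y\in B\mid\forall z\in Q:\ \langle z^+,y\rangle\le b(z)\}.$$

We have $P\cap B\subseteq R$, since $\langle z^+,y\rangle\le\langle z,y\rangle$ for $y\le\mathbf0$. Also $\alpha\in R$, since $\langle z^+,\alpha\rangle=\min_{y\in B}\langle z,y\rangle\le b(z)$.

Starting from $\alpha$, raise the coordinates $1,\dots,n$ in turn, each as far as $R$ permits, and call the result $x$. As is usual for nonnegative constraints (cf. [3, Section 3]), $x$ is the lexicographic maximum of $R$. Indeed, if $y\in R$ agrees with $x$ before index $i$, then $(y_1,\dots,y_i,\alpha_{i+1},\dots,\alpha_n)\in R$, whence $y_i\le x_i$. Under the integrality hypotheses each increment is an integer. It therefore suffices to prove $x\in P$.

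Let $U=\{i\mid x_i<0\}$. For $i\in U$, the rise of coordinate $i$ was stopped by the constraint of some $g^i\in Q$ with $g^i_i>0$. Later rises cannot loosen this constraint, so $\langle (g^i)^+,x\rangle=b(g^i)$. Given $z\in Q$, put

$$w=z+M\sum_{i\in U}g^i,\qquad u=z+M\sum_{i\in U}(g^i)^+,$$

where $M>0$ is so large that $u$ is nonnegative on $U$. As $w\le u$, we have $w^+\le u$ on $U$. Since $x$ is negative on $U$ and zero elsewhere, $\langle u,x\rangle\le\langle w^+,x\rangle$.

Now apply (A\*) to the combination $w$. The relations $q\sqsubseteq w$ imply $w^+=\sum_q\mu_qq^+$. Using $x\in R$ and (3.1), we get

$$\langle z,x\rangle+M\sum_{i\in U}b(g^i)=\langle u,x\rangle\le\sum_q\mu_q\langle q^+,x\rangle\le\sum_q\mu_qb(q)\le b(z)+M\sum_{i\in U}b(g^i).$$

Hence $\langle z,x\rangle\le b(z)$. □

**Corollary 4.3** (Murota and Tamura [7], [8, Theorem 1.2]): *Let $f:\mathbb{Z}^V\to\mathbb{Z}\cup\{+\infty\}$ be integrally convex and let $a\in\mathrm{dom}(f)$.*

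(i) *The set $\partial f(a)$ is a polyhedron containing an integral vector.*

(ii) *If a box $B$ with integral or infinite bounds meets $\partial f(a)$, then $\partial f(a)\cap B$ contains an integral vector. If this intersection is also bounded, it has an integral extreme point.*

(Proof) We may assume $a=\mathbf0$ and $f(\mathbf0)=0$. Take $Q=\mathrm{dom}(f)\cap\{0,\pm1\}^V$ and $b=f$.

Let $w=\sum_z\lambda_zz$ be any finite nonnegative combination of points of $\mathrm{dom}(f)$. Choose $\varepsilon>0$ with $\varepsilon\sum_z\lambda_z\le1$ and $\|\varepsilon w\|_\infty<1$. Placing the remaining weight on $\mathbf0$ makes $\varepsilon w$ a convex combination. Every $q\in N(\varepsilon w)$ is a $\{0,\pm1\}$-vector with $q\sqsubseteq w$. Integral convexity, after division by $\varepsilon$, thus yields (3.1) with coefficients $\mu_q\geq 0$ for $q\in Q$, $q\sqsubseteq w$.

This proves (A\*). Applied to a single point $w\in\mathrm{dom}(f)$, it also shows that (2.2) implies $\langle w,x\rangle\le f(w)$. Hence $P=\partial f(\mathbf0)$.

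For (i), apply Theorem 4.2 to the cube $[-K,K]^V$ with an integer $K\ge\max_{z\in Q}|b(z)|$. The inequality indexed by $z$ is satisfied by the point $-Kz$ of this cube. For (ii), apply it to $B\cap[-K,K]^V$, with the integer $K$ so large that the cube contains a point of $P\cap B$, or all of $P\cap B$ when that set is bounded. □

## 5. Concluding Remarks

The proof of Theorem 3.1 shows where each hypothesis enters. Boundedness serves only to make the sets $Q_i$ nonempty, and after that (A\*) is used only for vectors $w$ in the open orthant determined by $\sigma$. The conclusion therefore holds for any nonempty $P$, bounded or not, provided that every $Q_i$ is nonempty and (A\*) holds for those $w$.

The characterizations of integral convexity in [6, Section 2.3] are independent of the main theorem, and we have neither used nor reproved them. One of them, the criterion by integral coordinate subspaces of dimension at most one [6, Theorem 2.2], fails as stated for $n=3$. Take the indicator function of $\{(0,0,0),(1,1,2)\}$. Each such subspace meets the segment between these two points in at most one point, an endpoint, so the criterion is met. Yet the function is not integrally convex, because $N((\tfrac12,\tfrac12,1))$ contains neither point.
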